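# A Short Proof of Epi-convergence for Sparse Grid Scenario Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse grid scenarios carry weights of both signs, and Chen and Mehrotra relied on Smolyak's error estimate to prove their epi-convergence. We give a short self-contained proof that avoids this estimate. Replacing the fine univariate rules by exact integration changes the sparse grid formula little, and it makes the formula exact.

We assume a compact feasible set and a cost that is continuous in the decision and has bounded mixed derivatives on the unit cube $[0,1]^d$. We also assume that the univariate rule of level $\ell$ has worst-case error $o(\ell^{1-d})$. For the convergence of optimal values and solutions, the derivative bound must be uniform in the decision. The original proof needs this uniformity but the original statement omits it, and we show by an example that the statement is false without it. For the standard positive rules of geometrically growing size, a uniform Lipschitz bound can replace the mixed derivatives.

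## 1 Introduction

Multistage stochastic programs describe planning problems in finance, energy and logistics in which a decision is taken before the relevant data are known. A first-stage decision $x\in C_0$ incurs a cost $f_0(x)$. A random vector $\xi$ is then observed, and the remaining stages, solved optimally, incur the recourse cost $\rho_1(x,\xi)$. Following Chen and Mehrotra [1], we write the total cost as $f(x,\xi)=f_0(x)\star\rho_1(x,\xi)$, where $\star$ is typically addition or multiplication. As in their convergence theorem, only the first expectation is discretized. The later stages are contained in $\rho_1$, so their number plays no role.

We suppose that a change of variables has made $\xi$ uniform on $[0,1]^d$. All hypotheses refer to the cost after this change. The problem is

$$
\text{minimize } F(x):=\int_{[0,1]^d} f(x,\xi)\,d\xi\quad\text{subject to } x\in C_0, \tag{$\mathcal P$}
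$$

and its optimal value is $z^*$. Throughout, $C_0\subset\mathbb R^n$ is nonempty and compact, $f$ is real-valued, and $f(\cdot,\xi)$ is continuous for every $\xi$.

The main result of [1], Theorem 4.1 there, concerns the sparse grid approximations of $(\mathcal P)$ when each $f(x,\cdot)$ has bounded mixed derivatives. Its first part says that the approximate optimal values are asymptotically at most $z^*$. Its second part says that cluster points of approximate solutions are optimal, and that the corresponding values converge to $z^*$.

We prove both parts for all univariate rules that satisfy the mild accuracy condition (Q) of Section 3. The first part is proved with the hypotheses on $f$ stated in [1]. The second is proved with the derivative bound uniform in $x$. The argument of [1] also requires this uniformity, and Section 5 shows that the second part fails without it.

## 2 Approximating the expectation by scenarios

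A scenario generation method replaces the integral by a finite weighted sum. Let $A_qh=\sum_{k=1}^K w_kh(\xi^k)$ be the sparse grid formula of level $q$, defined in Section 3, where $K=K(q)$. The approximated problem is

$$
\text{minimize } F_q(x):=A_qf(x,\cdot)\quad\text{subject to } x\in C_0. \tag{$\mathcal P_q$}
$$

Since $F_q$ is continuous, its minimum $z_q^*$ is attained.

For an integer $r\ge1$, let $\mathcal W_d^r$ be the space of continuous functions on $[0,1]^d$ whose weak derivatives satisfy

$$
\|h\|_r:=\max_{0\le s_1,\dots,s_d\le r}\ \|\partial_1^{s_1}\cdots\partial_d^{s_d}h\|_\infty<\infty .
$$

King and Wets [6] and Pennanen and Koivu [8] establish epi-convergence for discretizations with positive weights. Sparse grid weights may be negative, and $\sum_k|w_k|$ need not stay bounded. Chen and Mehrotra [1] handle this by quoting the estimate of Smolyak [10], which for suitable univariate rules reads

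$$
\Big|A_qh-\int h\Big|\le c_{r,d}\,K^{-r}(\log K)^{(d-1)(r+1)}\,\|h\|_r . \tag{1}
$$

They deduce that $F_q\to F$ uniformly. The rest is a standard argument, reviewed by Kall [5], which we also use. Chen, Mehrotra and Papp [2] later obtained convergence of the optimal values, with a rate, under a regularity assumption. Our comments on hypotheses concern only the report [1].

The difficulty therefore lies in the convergence of $A_q$, and we know of two established routes to it.

- Smolyak [10] and Wasilkowski and Woźniakowski [12] work with tensor products of differences of the univariate rules, and bound each through the mixed derivatives. If no rate is wanted, the counting of nodes can be dropped, as in Tempone and Wolfers [11, Proposition 3.1]. One still needs the product bounds, the absolute convergence of a $d$-fold series, and the identification of its sum.
- Novak and Ritter [7] treat Clenshaw–Curtis rules without mixed derivatives. They combine the polynomial exactness of $A_q$, a bound on $\sum_k|w_k|$, and multivariate polynomial approximation. Hinrichs, Novak and Ullrich [4, Section 1.2] outline this argument.

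The second route is the closest to ours. We borrow its count of the coefficients, and our exactness step is a relative of its polynomial exactness. The difference is that we perturb the rules and leave the integrand alone. For positive univariate rules, this reduces the proof to one triangle inequality and one finite identity. It needs no product bound, no convergent series and no multivariate approximation theorem. It does not recover the rate in (1), which the theorem does not assert.

Section 3 proves the quadrature estimate and Section 4 deduces epi-convergence. Section 5 gives the counterexample. Appendix A covers univariate rules that themselves have negative weights.

## 3 Sparse grid scenario generation

### 3.1 Smolyak's formula

Write $Iu=\int_0^1u$, and let $Q^1,Q^2,\dots$ be quadrature rules on $[0,1]$. We call a rule *positive* if its weights are nonnegative and sum to one.

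Let $U=(U^1,U^2,\dots)$ be a sequence each of whose terms is a quadrature rule or $I$. For $\nu\in\{1,2,\dots\}^d$, put $|\nu|=\nu_1+\dots+\nu_d$. Let $U^\nu=U^{\nu_1}\otimes\cdots\otimes U^{\nu_d}$ be the functional that applies $U^{\nu_i}$ in the $i$-th variable. On continuous functions the order of application does not matter. For $q\ge1$, define

$$
S_q(U)=\sum_{q\le|\nu|\le q+d-1}c_\nu U^\nu,\qquad c_\nu=(-1)^j\binom{d-1}{j},\quad j=q+d-1-|\nu| . \tag{2}
$$

The sparse grid formula is $A_q=S_q(Q)$; see [12, Lemma 1]. This is formula (8) of [1], with a misprint in the binomial coefficient corrected. Its scenarios are the nodes of the product rules $Q^\nu$ in (2). By the binomial theorem, $S_q(U)$ is the coefficient of $t^{q-1}$ in the formal power series

$$
(1-t)^{d-1}\Big(\sum_{\ell\ge1}U^\ell t^{\ell-1}\Big)^{\otimes d}. \tag{3}
$$

Our only assumption on the rules is one-dimensional:

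$$
m^{d-1}e_m\to0,\qquad\text{where}\quad e_m:=\sup\{|Q^\ell u-Iu| : \ell\ge m,\ u\in\mathcal W_1^r,\ \|u\|_r\le1\}. \tag{Q}
$$

The usual hypothesis of Smolyak's theorem is $e_m=O(2^{-rm})$, which is much stronger.

### 3.2 Replacing the fine rules by exact integration

A *section* of $h$ is a univariate function obtained by fixing all variables of $h$ but one.

**Theorem 3.1** *Let the rules $Q^\ell$ be positive, let $h$ be continuous on $[0,1]^d$, and put $m=\lceil q/d\rceil$. If $|Q^\ell u-Iu|\le\epsilon$ for every $\ell\ge m$ and every section $u$ of $h$, then*

$$
\Big|A_qh-\int h\Big|\le d\,(2q)^{d-1}\epsilon .
$$

**Proof:** Let $U^\ell=Q^\ell$ for $\ell<m$ and $U^\ell=I$ for $\ell\ge m$.

*The replacement changes little.* We pass from $Q^\nu h$ to $U^\nu h$ by replacing at most $d$ factors, one at a time. Each replacement changes the value by at most $\epsilon$, because the other factors merely average over sections. In (2) we have $\nu_i\le q$ for all $i$, so each value of $|\nu|$ occurs at most $q^{d-1}$ times. Hence $\sum_\nu|c_\nu|\le2^{d-1}q^{d-1}$, and

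$$
|A_qh-S_q(U)h|\le d\,(2q)^{d-1}\epsilon .
$$

*The replacement makes the formula exact.* The sequence $U$ is constant from level $m$ on, so

$$
p(t):=(1-t)\sum_{\ell\ge1}U^\ell t^{\ell-1}=U^1+\sum_{\ell=2}^m(U^\ell-U^{\ell-1})\,t^{\ell-1}
$$

is a polynomial of degree at most $m-1$ with $p(1)=I$. By (3), $S_q(U)$ is the coefficient of $t^{q-1}$ in $p(t)^{\otimes d}/(1-t)$. This is the sum of the coefficients of $p(t)^{\otimes d}$ up to degree $q-1$. Since $d(m-1)\le q-1$, the sum includes all of them. Thus $S_q(U)=p(1)^{\otimes d}=I^{\otimes d}$, that is, $S_q(U)h=\int h$. □

**Corollary 3.1** *Under (Q) there are numbers $\delta_q\to0$ such that*

$$
\Big|A_qh-\int h\Big|\le\delta_q\|h\|_r\qquad\text{for all } h\in\mathcal W_d^r .
$$

**Proof:** Suppose that the rules are positive. In each direction, almost every section $u$ of $h$ has $\|u\|_r\le\|h\|_r$. So $|Q^\ell u-Iu|\le e_m\|h\|_r$ for $\ell\ge m$, and by the continuity of $h$ this holds for every section. Theorem 3.1 gives the claim with $\delta_q=d(2q)^{d-1}e_m$, which tends to zero because $q\le dm$. For other rules only the constant changes; see Appendix A. □

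### 3.3 Scope of the assumption on the rules

The following two remarks are not used in the proof of the main theorem. They show what (Q) covers.

First, the standard rules satisfy (Q). If $\|u\|_r\le1$, then $u$ is 1-Lipschitz. A composite rectangle, midpoint or trapezoidal rule with $N$ equal cells therefore has error at most $1/N$. A positive rule that is exact up to degree $N$ has error at most $1/\sqrt N$. Indeed, it integrates exactly the Bernstein polynomial $b(t)=\mathbb E\,u(X/N)$, where $X$ is binomial with parameters $N$ and $t$, and

$$
|u(t)-b(t)|\le\mathbb E|X/N-t|\le\frac1{2\sqrt N}.
$$

Thus (Q) holds for all $d$ and $r$ whenever $N$ grows geometrically with the level. This includes the Clenshaw–Curtis and Gauss–Legendre rules with about $2^\ell$ nodes.

Second, (Q) follows from the estimate (1) on which [1] relies, provided that $Q^\ell$ integrates constants exactly and has at least $\ell$ nodes. For $h(\xi)=u(\xi_1)$, formula (3) gives $A_qh=Q^qu$. The index $\nu=(m,\dots,m)$ with $m=\lceil q/d\rceil$ occurs in (2), so $K\ge(q/d)^d$. Then (1) yields $e_q=O\big(q^{-d}(\log q)^{(d-1)(r+1)}\big)$, which implies (Q).

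## 4 Epi-convergence

We extend $F$ and $F_q$ by $+\infty$ outside $C_0$.

**Definition 4.1** *(Rockafellar and Wets [9]) The functions $F_q$ epi-converge to $F$ if, at every $x$, we have $\liminf_qF_q(y_q)\ge F(x)$ for all sequences $y_q\to x$, and $\limsup_qF_q(y_q)\le F(x)$ for at least one such sequence.*

**Theorem 4.1** *Let $C_0$ be nonempty and compact, let $f(\cdot,\xi)$ be continuous for every $\xi$, and let $f(x,\cdot)\in\mathcal W_d^r$ for every $x\in C_0$. Assume (Q). Then:*

1. *$z^*\ge\limsup_qz_q^*$.*
2. *If $M:=\sup_{x\in C_0}\|f(x,\cdot)\|_r<\infty$, then $|z_q^*-z^*|\le M\delta_q\to0$. Moreover, $F_q$ epi-converges to $F$, and if $x^q$ solves $(\mathcal P_q)$, every cluster point of $\{x^q\}$ solves $(\mathcal P)$.*

**Proof:** For each $x\in C_0$, Corollary 3.1 gives $z_q^*\le F_q(x)\to F(x)$. Taking the infimum over $x$ proves part 1.

If $M<\infty$, the same corollary gives $|F_q-F|\le M\delta_q$ on $C_0$. Hence $|z_q^*-z^*|\le M\delta_q$, and $F$ is continuous on $C_0$ as a uniform limit of continuous functions. Consequently $F_q(y_q)\to F(x)$ whenever $y_q\to x$ within $C_0$. As $C_0$ is closed, this implies epi-convergence. Finally,

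$$
F(x^q)\le z_q^*+M\delta_q\le z^*+2M\delta_q ,
$$

so every cluster point $\hat x$ lies in $C_0$ and has $F(\hat x)\le z^*$. □

We add two comments on the hypotheses. The first concerns the constant $M$. In [1], estimate (1) is printed with $\|h\|_\infty$ in place of $\|h\|_r$, and the proof of the theorem bounds that norm by one constant for all $x$. The supremum norm version of (1) is false, as Section 5 shows. Once the norm is corrected, the constant needed in [1] is our $M$.

The second concerns the operation $\star$. The hypotheses in [1] are stated for $\rho_1$. If $f_0$ is continuous and $\star$ is addition or multiplication, they pass directly to $f$. For any other continuous operation, the objective $f_0\star\int\rho_1$ is handled by applying Corollary 3.1 to $\rho_1$. Pointwise and uniform convergence are preserved because $\star$ is uniformly continuous on bounded sets, and the convergence statements follow as above.

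Theorem 3.1 looks at only one variable at a time, so for positive rules the mixed derivatives can be dropped.

**Corollary 4.1** *Let the rules be positive and satisfy (Q) with $r=1$. Then all conclusions of Theorem 4.1 hold if the smoothness hypotheses on $f(x,\cdot)$ are replaced by a Lipschitz condition with a constant $M$ independent of $x$.*

**Proof:** Each section $u$ of $f(x,\cdot)$ has $\|u-u(0)\|_1\le M$ in $\mathcal W_1^1$, and the rules integrate constants exactly. Theorem 3.1 with $\epsilon=Me_m$ gives $|F_q-F|\le M\delta_q$ on $C_0$. The proof of Theorem 4.1 needs nothing more. □

This matters for two-stage linear problems. They are treated in [1] by placing piecewise linear functions in $\mathcal W_d^1$. As Heitsch, Leövey and Römisch [3] point out, such recourse functions generally lack mixed derivatives; $(\xi_1+\xi_2-1)^+$ is an example. Corollary 4.1 covers them when the data are Lipschitz on the cube, which excludes unbounded distributions such as the normal.

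**Corollary 4.2** *Let the rules be as in Corollary 4.1. Let*

$$
f(x,\xi)=c_0^Tx+\Phi\big(c(\xi),\,b(\xi)-T(\xi)x\big),\qquad \Phi(c,b)=\min\{c^Ty: Wy=b,\ y\ge0\},
$$

*where $W$ is fixed, the maps $c,b,T$ are Lipschitz on $[0,1]^d$, and $f$ is finite on $C_0\times[0,1]^d$. Then all conclusions of Theorem 4.1 hold for a suitable constant $M$.*

**Proof:** The function $\Phi$ is finite exactly on the product of the set of dual feasible $c$ and the set of primal feasible $b$. There it has basic optimal primal and dual solutions $y$ and $v$ with $\|y\|\le\kappa\|b\|$ and $\|v\|\le\kappa\|c\|$, where $\kappa$ depends only on $W$. Within this product set,

$$
\Phi(c',b)-\Phi(c,b)\le(c'-c)^Ty,\qquad \Phi(c,b)-\Phi(c,b')\le v^T(b-b').
$$

So $\Phi$ is Lipschitz on its bounded subsets. Hence $f$ is Lipschitz on $C_0\times[0,1]^d$, and Corollary 4.1 applies. □

## 5 An example without the uniform bound

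We show that $M<\infty$ cannot be deleted from part 2 of Theorem 4.1, even for a cost that is bounded, jointly continuous and infinitely differentiable in $\xi$.

**Example 5.1** Let $d=2$, and let $Q^\ell$ be the composite midpoint rule with $2^{\ell-1}$ cells. Its nodes are the odd multiples of $2^{-\ell}$ in $(0,1)$, so the product rules $Q^\nu$ have pairwise disjoint grids. By (2),

$$
A_q=\sum_{|\nu|=q+1}Q^\nu-\sum_{|\nu|=q}Q^\nu .
$$

For $q\ge2$, choose a smooth $h_q:[0,1]^2\to[0,1]$ equal to $0$ on the grids with $|\nu|=q+1$ and to $1$ on the grids with $|\nu|=q$. Then $A_qh_q=-(q-1)$. This already rules out (1) with the supremum norm.

Let $C_0=[0,1]$, and set

$$
f(0,\cdot)=0,\qquad f(1,\cdot)=-1,\qquad f(1/q,\cdot)=h_q/\sqrt q\quad(q\ge2).
$$

Interpolate linearly in $x$ between consecutive points $1/(q+1)$ and $1/q$, for $q\ge1$. Then $|f|\le1$ and every $f(x,\cdot)$ is smooth. The function $f$ is jointly continuous, since $|f|\le q^{-1/2}$ for $x\le1/q$. Taking $f_0=0$ and $\rho_1=f$ with additive costs, all hypotheses printed in [1, Theorem 4.1] hold.

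The true optimal value is $z^*=F(1)=-1$, whereas

$$
z_q^*\le F_q(1/q)=-\frac{q-1}{\sqrt q}\to-\infty .
$$

On an interval $[\eta,1]$ with $\eta>0$, only finitely many of the functions $h_q$ enter the definition of $f$. By Corollary 3.1, $F_q\to F\ge-1$ uniformly there. Hence every sequence of solutions $x^q$ tends to $0$. But $F(0)=0>z^*$, so the limit is not optimal, and no subsequence of the optimal values converges to $z^*$.

## Appendix A: Univariate rules with negative weights

We complete the proof of Corollary 3.1 for arbitrary rules satisfying (Q). Put $B=1+e_1$. This is finite because $e_m\to0$ and each rule is a finite sum. If $V$ is $I$ or any $Q^\ell$, then $|Vu|\le B\|u\|_r$ for $u\in\mathcal W_1^r$.

It suffices to treat smooth $h$. Indeed, let $\psi$ be a smooth probability density with compact support in the open cube. The functions

$$
\xi\mapsto\int h\big((1-\eta)\xi+\eta y\big)\psi(y)\,dy,\qquad 0<\eta<1,
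$$

are smooth, have norm at most $\|h\|_r$, and tend uniformly to $h$ as $\eta\to0$.

For smooth $h$, applying $V$ in one variable commutes with differentiation in the others. It therefore produces a smooth function of one variable fewer, with norm at most $B\|h\|_r$.

Now consider one replacement in the proof of Theorem 3.1, and apply the other $d-1$ factors first. This leaves a univariate function of norm at most $B^{d-1}\|h\|_r$. So the replacement changes the value by at most $B^{d-1}e_m\|h\|_r$. Positivity was used nowhere else in that proof, and Corollary 3.1 follows with $\delta_q=d(2Bq)^{d-1}e_m$. □

## References

[1] M. Chen and S. Mehrotra. Epi-convergent scenario generation method for stochastic problems via sparse grid. Technical Report 2007-08, IEMS, Northwestern University, 2007.

[2] M. Chen, S. Mehrotra, and D. Papp. Scenario generation for stochastic optimization problems via the sparse grid method. *Computational Optimization and Applications*, 62:669–692, 2015.

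[3] H. Heitsch, H. Leövey, and W. Römisch. Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs? arXiv:1306.3815, 2013.

[4] A. Hinrichs, E. Novak, and M. Ullrich. On weak tractability of the Clenshaw–Curtis Smolyak algorithm. arXiv:1309.0360, 2013.

[5] P. Kall. Approximation to optimization problems: An elementary review. *Mathematics of Operations Research*, 11:9–18, 1986.

[6] A. J. King and R. J.-B. Wets. Epi-consistency of convex stochastic programs. *Stochastics and Stochastics Reports*, 34:83–92, 1991.

[7] E. Novak and K. Ritter. The curse of dimension and a universal method for numerical integration. In *Multivariate Approximation and Splines*, ISNM 125, pages 177–188. Birkhäuser, 1997.

[8] T. Pennanen and M. Koivu. Epi-convergent discretizations of stochastic programs via integration quadratures. *Numerische Mathematik*, 100:141–163, 2005.

[9] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

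[10] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4:240–243, 1963.

[11] R. Tempone and S. Wolfers. Smolyak's algorithm: A powerful black box for the acceleration of scientific computations. arXiv:1703.08872, 2017.

[12] G. W. Wasilkowski and H. Woźniakowski. Explicit cost bounds of algorithms for multivariate tensor product problems. *Journal of Complexity*, 11:1–56, 1995.
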